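# Solving Linear Equations Exactly on Fixed Synchronous Double-Layered Networks in Almost Linear Time with Constantly Many Real States per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Mou and Anderson showed that a double-layered network, whose agents each know one block or one entry of $A\in\mathbb R^{m\times n}$, can converge exponentially to a solution of $Ax=b$. They require a solvable equation and fixed, connected, bidirectional graphs. We compute the minimum-norm least squares solution exactly, for every $A$ and $b$, within a number of rounds that does not depend on the data. We assume synchronous rounds, exact real arithmetic, and agents that know $m$, $n$, their indices and a bound $D$ on the graph diameters. Memory is constant per matrix entry, and messages grow by only a constant factor. With $s=\min\{m,n\}$, fixed connected bidirectional graphs need $s\,2^{O(\sqrt{\log s})}+O(D\log s)$ rounds. Fixed strongly connected directed graphs need $O(m+n)$ more. Time-varying directed graphs with a known bound $T$ on the flooding time need $O((m+n)T)$ rounds. For deterministic arithmetic algorithms with one entry per agent, we prove worst-case lower bounds $\Omega(s+D)$ and $\Omega(sT)$ when $s\ge4$, $3\le D<\max\{m,n\}$ and $T\ge3$.

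## 1 Introduction

A network of agents can solve a linear equation that none of them knows in full. In consensus-based solvers, each agent holds complete rows of the equation and an estimate of the whole solution [2, 3]. Its memory therefore grows with the size of the problem.

Wang, Mou and Anderson [1] avoided this growth by grouping agents into clusters, with one layer enforcing consensus and the other conservation. An agent may then know a single entry of $A$ and control two scalar states. Their Theorems 1 and 2 give exponential convergence for solvable equations on fixed, connected, bidirectional graphs. Huang and Meng [4] obtained least squares solutions on such graphs with three scalar states. Later work treats limited bandwidth [5] and the optimal first-order complexity of problems that mix consensus and coupling constraints [6]. All these methods are asymptotic, and their rates depend on the conditioning of the data.

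Exact methods are known under other conditions. The finite-time solver of [7] stores a history of full-dimensional estimates. The algorithms of [8] use a complete graph and a whole row per node. Systolic arrays solve a nonsingular $n\times n$ system in $O(n)$ rounds with constant memory [9], but rely on the regular timing of a mesh. A double-layered network lacks this timing, because each cluster has its own graph. Direct implementations of elimination or conjugate gradients cross the network at each of $s=\min\{m,n\}$ steps, which costs order $sD$ rounds on graphs of diameter $D$. Pipelining makes numbers that must be multiplied arrive up to $D$ rounds apart, and an agent with constant memory cannot buffer them.

We overcome this obstacle by sending matrix entries as amplitudes of periodic signals whose frequencies contain no three-term arithmetic progression. An agent can then extract an inner product from two signals with any relative delay, without a buffer. This strengthens both theorems of [1] in three respects. First, the solution is exact after $s^{1+o(1)}+O(D\log s)$ rounds, whatever the conditioning of $A$. To our knowledge, no such bound was known with constant memory on arbitrary connected graphs. Second, the equation may be inconsistent. Third, at a cost of $O(m+n)$ further rounds, the graphs need only be strongly connected, and out-degrees need not be known. A slower variant handles time-varying directed graphs. Least squares and time-varying directed graphs are both listed as future work in [1].

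These gains have a price. Unlike the linear flow of [1], our algorithm uses a common clock, the agents' indices and the size of the equation. Its memory per entry is a constant larger than two, and we make no claim about rounding errors.

Several ingredients are borrowed. The frequency sets are Behrend's [10]. Progression-free sets were used to separate wanted from unwanted products in fast matrix multiplication [11] and, closest to our use, in the polynomial codes of Censor-Hillel, Machino and Soto [12]. The new step is to use them to cancel network delays with constant memory. Our reduction to $O(\log s)$ matrix products follows Csanky [13] and Kaltofen and Pan [14]. It uses displacement rank [15], Smith's doubling [16] and the Cayley–Hamilton formula for the pseudoinverse [17]. The lower bounds rest on a variant of a result of Luo and Tsitsiklis [18].

Section 2 gives the model. Sections 3 and 4 treat fixed and time-varying networks, and Section 5 gives the lower bounds. Section 6 concludes. All lemmas are proved in Section 7.

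*Notation:* $M'$ is the transpose of $M$ and $M^+$ its Moore–Penrose inverse. The all-ones vector is $\mathbf 1$, the $k$th unit vector is $e_k$, and $\operatorname{col}$ stacks blocks vertically. We write $\mathrm i=\sqrt{-1}$, and logarithms of integers have base 2.

## 2 Problem formulation

There are $c$ clusters, and cluster $i$ contains the agents $i_1,\dots,i_{c_i}$. A directed graph $\mathbb G$ connects the clusters, and a directed graph $\mathbb G_i$ connects the agents of cluster $i$. Arcs point from sender to receiver.

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be arbitrary, with $s=\min\{m,n\}\ge2$. Agent $i_j$ knows $A_{ij}$ and $b_{ij}$ according to either partition of [1]:

- **Row partition:** $A=\operatorname{col}\{A_1,\dots,A_c\}$ and $b=\operatorname{col}\{b_1,\dots,b_c\}$, with $A_i=[A_{i1}\ \cdots\ A_{ic_i}]$ and $b_i=\sum_jb_{ij}$.
- **Column partition:** $A=[A_1\ \cdots\ A_c]$ and $b=\sum_ib_i$, with $A_i=\operatorname{col}\{A_{i1},\dots,A_{ic_i}\}$ and $b_i=\operatorname{col}\{b_{i1},\dots,b_{ic_i}\}$.

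Algorithms obey the following rules, in which $C$ is an absolute constant.

**(R1) Communication.** Rounds are synchronous. Under the row partition, an agent sends its neighbors in $\mathbb G_i$ at most $C$ numbers per round for each row of its block. It also sends at most $C$ numbers for each column of its block. The clusters deliver these, unaltered, to the agents that hold the same column in neighboring clusters. Under the column partition, rows and columns are exchanged. Up to the factor $C$, this is the traffic in [1].

**(R2) Computation.** Agents are deterministic. They use exact arithmetic operations, comparisons and data-independent real constants. The number of operations in a round is bounded independently of $A$ and $b$. A complex number counts as two reals.

**(R3) Memory.** For each entry of its block, an agent stores at most $C$ reals and $C$ integers of logarithmic length. Incoming numbers are summed or selected on arrival.

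**(R4) Knowledge.** An agent knows $m$, $n$ and the indices of its rows and columns. About the graphs it knows only a common bound $D\ge1$ on their diameters, or the bound $T$ of Section 4.

The **problem** is for every agent $i_j$ to obtain the subvector $x_{ij}^*$ of $x^*=A^+b$ that corresponds to the columns of $A_{ij}$. If $Ax=b$ is solvable, then $Ax^*=b$, so these vectors satisfy the consensus and conservation conditions of [1].

Both partitions can be treated at once. To each position $(k,l)$ of $A$ we attach a *cell*, run by the agent that knows this entry. A *line* is a row or a column of cells. Each line splits into groups of cells run by one agent, and these groups correspond to the nodes of $\mathbb G$ or of some $\mathbb G_i$. Join all cells within a group, and join the first cells of two groups wherever that graph has an arc.

The resulting graph on the line has diameter at most $D+2$, and it is bidirectional if the original graph is. Sending a constant number of scalars along each of its arcs respects (R1). In describing the algorithms we rename $D+2$ as $D$, which affects only constants.

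A matrix is *stored* if cell $(k,l)$ holds its $(k,l)$ entry. Smaller matrices and vectors occupy the upper left corner. Initially $A$ is stored. Each agent also places $b_{ij}$ in the first column of its block and zeros in the others. This stores a matrix $B$ with $B\mathbf 1=b$.

## 3 Fixed Networks

Throughout this section the graphs are fixed and strongly connected. We describe the update for $s=n\le m$. The case $m<n$ is handled in the proof of Theorem 1.

### 3.1 The Update

**Conservation and consensus on a line.** Number the cells of a line $1,\dots,N$ by their position in the matrix. Let $\mathcal N_u$ be the set of in-neighbors of $u$, excluding $u$. Define:

- $\gamma_u$, the distance from $u$ to cell 1;
- $\nu_u$, the number of shortest paths from $u$ to cell 1, stored as a real, with $\nu_1=1$;
- $\delta_u$, two plus the distance from cell 1 to $u$;
- $\pi(u)$, for $u\ne1$, the least $w\in\mathcal N_u$ with $\delta_w=\delta_u-1$.

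**Lemma 1.** *All cells $u$ of a line can find $\gamma_u,\nu_u,\delta_u,\pi(u)$ under (R1)–(R4) in $O(N+D)$ rounds. If the graph is bidirectional, $O(D)$ rounds suffice.*

Given an input signal $a_u(t)$, cell $u$ runs

$$z_u(t+1)=\frac{a_u(t)}{\nu_u}+\sum_{w\in\mathcal N_u,\ \gamma_w=\gamma_u+1}z_w(t),\tag{1}$$

$$y_1(t+1)=z_1(t),\qquad y_u(t+1)=y_{\pi(u)}(t)\quad(u\neq1).\tag{2}$$

Its message is $(u,\gamma_u,z_u,y_u)$. Unrolling (1), the input of $w$ reaches cell 1 once along each of its $\nu_w$ shortest paths. Hence $z_1(t)=\sum_wa_w(t-1-\gamma_w)$ for $t\ge D+1$. Update (2) copies this sum to every cell, so

$$y_u(t)=\sum_{w=1}^Na_w(t-\gamma_w-\delta_u),\qquad t\ge2D+2.\tag{3}$$

Cell $(k,l)$ runs one copy of (1)–(2) on its row, with quantities $a_{kl},y_{kl},\gamma_{kl},\delta_{kl}$. It runs another on its column, with quantities $\bar a_{kl},\bar y_{kl},\bar\gamma_{kl},\bar\delta_{kl}$.

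**Matrix products.** The inputs will be oscillations at the following frequencies.

**Lemma 2** (after Behrend [10])**.** *There are an integer $P=s\,2^{O(\sqrt{\log s})}$ and a set $F$ of at least $s$ integers in $[0,P/2)$ such that, for elements of $F$, the equation $f+g=2h$ implies $f=g=h$. Let $f_1<\dots<f_s$ be the smallest elements of $F$, and put*

$$\theta=e^{2\pi\mathrm i/P},\qquad\kappa(t)=\sum_{f\in F}\theta^{-ft}.$$

*A cell can compute any $f_k$ and any $\kappa(t)$ within (R3). After a one-time local computation, evaluating $\kappa(t)$ takes $2^{O(\sqrt{\log s})}$ operations.*

Time is counted from the start of each product. Let $\langle\cdot\rangle$ be the average over the $P$ rounds beginning at $t=4D+4$. A cell forms such an average in one accumulator.

Let $U\in\mathbb R^{m\times s}$ be stored. For both kinds of product, the row inputs are

$$a_{kl}(t)=U_{kl}\,\theta^{f_l(t+\gamma_{kl})}.\tag{4}$$

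To compute $UV$ for a stored $V\in\mathbb R^{s\times s}$, cells with $k>s$ use zero column input. The other column inputs, and the outputs of all cells, are

$$\bar a_{kl}(t)=V_{kl}\,\theta^{f_k(t+\bar\gamma_{kl})},\qquad \mathrm{out}_{kl}=\big\langle y_{kl}(t)\,\bar y_{kl}(t)\,\kappa(2t-\delta_{kl}-\bar\delta_{kl})\big\rangle.\tag{5}$$

To compute $U'V$ for a stored $V\in\mathbb R^{m\times s}$, the column inputs of all cells, and the outputs of the cells with $k\le s$, are

$$\bar a_{kl}(t)=V_{kl}\,y_{kl}(t)\,\kappa(2t-\delta_{kl}+\bar\gamma_{kl}),\qquad \mathrm{out}_{kl}=\big\langle\bar y_{kl}(t)\,\theta^{f_k(t-\bar\delta_{kl})}\big\rangle.\tag{6}$$

Padding with zeros gives products of $s\times s$ matrices and vectors. It also gives their transposes, since $U'=U'I$. Sums need no communication.

**From products to the solution.** Define three $s\times s$ matrices, whose entries the cells obtain from their indices:

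$$Z=\sum_{k=1}^{s-1}e_{k+1}e_k',\qquad\Lambda=\sum_{k=1}^{s-1}k\,e_ke_{k+1}',\qquad J=\operatorname{diag}\{1,\tfrac12,\dots,\tfrac1s\}.$$

For $V\in\{Z,Z'\}$, let

$$S(X,Y,V)=\sum_{a=0}^{s-1}X^aYV^a,\qquad K(X,u)=S(X,ue_1',Z')=[u\ \ Xu\ \cdots\ X^{s-1}u].$$

After $r$ repetitions of

$$(X,Y,V)\leftarrow(X^2,\ Y+XYV,\ V^2),\tag{7}$$

the middle matrix is the sum of the first $2^r$ terms $X^aYV^a$. Since $V^s=0$, it equals $S(X,Y,V)$ when $r=\lceil\log s\rceil$.

Given a stored symmetric positive semi-definite $G\in\mathbb R^{s\times s}$ and a stored $v\in\mathbb R^s$, the cells perform four steps.

1. Compute $K_0=K(G,Gv)$, $H=K_0'GK_0$ and $W=H^2$.

2. With $\phi=ZHe_1$ and $\psi=Z'He_s$, let $(u_r,w_r)$, $r=1,\dots,4$, be the pairs
$$(\phi,He_1),\quad(-e_1,H\phi),\quad(H\psi,e_s),\quad(-He_s,\psi).$$
Compute
$$Y=\sum_{r=1}^4K(W,w_r)'\Lambda K(W,u_r),\qquad p=s\,K(W,We_s)'e_s+S(Z,Y,Z)e_1.$$

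3. Compute $q=-K\big(-JK(Z,Zp),\,Jp\big)\mathbf 1$, and put $q_0=1$.

4. Let $\rho\in\{0,\dots,s\}$ be the largest index with $q_\rho\ne0$. Define $g\in\mathbb R^s$ by $g_a=-q_{\rho-a}/q_\rho$ for $1\le a\le\rho$, and $g_a=0$ otherwise. Return $K_0\,K(W,HK_0'v)\,g$.

### 3.2 Main result

Two lemmas establish that the update is correct. Their proofs are deferred to the Appendix.

**Lemma 3.** *The output in (5) is $(UV)_{kl}$, and the output in (6) is $(U'V)_{kl}$. Each product thus takes at most $P+4D+4$ rounds.*

**Lemma 4.** *Steps 1–4 return $G^+v$.*

**Theorem 1.** *Let $\mathbb G$ and all $\mathbb G_i$ be fixed and strongly connected, with diameters at most $D$. For either partition there is an algorithm obeying (R1)–(R4) under which, for every $A$ and $b$, each agent obtains its part of $A^+b$ exactly. If the graphs are bidirectional, the number of rounds is at most*

$$s\,2^{O(\sqrt{\log s})}+O(D\log s).\tag{8}$$

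*Otherwise $O(m+n)$ additional rounds suffice, and these do not involve $A$ or $b$. All implied constants are absolute.*

The choice $D=\max\{m,n\}$ is always valid. Thus $(m+n)^{1+o(1)}$ rounds suffice with no information about the graphs beyond strong connectivity.

**Proof of Theorem 1:** All lines first apply Lemma 1 in parallel. This takes $O(D)$ rounds on bidirectional graphs and $O(m+n+D)$ rounds in general.

Suppose $n\le m$. By Lemma 3 the cells can form $G=A'A$ and $v=(A'B)\mathbf 1=A'b$. By Lemma 4 they then obtain

$$G^+v=(A'A)^+A'b=A^+b=x^*.$$

The product $(\mathbf 1e_1')(e_1x^{*\prime})=\mathbf 1x^{*\prime}$ places $x_l^*$ in every cell of column $l$.

Suppose $m<n$. Exchange the roles of rows and columns, so that the $n\times s$ matrices $A'$ and $B'$ are stored. Formula (6) gives $G=AA'$. It also gives $B(\mathbf 1e_1')=be_1'$, which stores $v=b$. Lemma 4 yields $G^+b$. Formula (5) then gives $A'(G^+b\,\mathbf 1')=x^*\mathbf 1'$, because $A'(AA')^+=A^+$. Again $x^*_l$ reaches every cell of the original column $l$.

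It remains to count resources. Steps 1–4 evaluate $S$ or $K$ a constant number of times. By (7), each evaluation uses $O(\log s)$ products and a constant number of stored matrices.

In Step 4, the cells find $(\rho,q_\rho)$ by repeatedly forwarding the pair $(k,q_k)$ with $q_k\ne0$ and the largest $k$ seen so far. They do this for $D$ rounds on column 1 and then for $D$ rounds on the rows. If $\rho=0$, then $g=0$. Otherwise $g=-(\Pi q+e_\rho)/q_\rho$, where $\Pi_{kl}=1$ if $k+l=\rho$ and $\Pi_{kl}=0$ if not.

Besides its operands and constant scratch space, a product needs four complex signal states and one accumulator per cell. Products are performed one at a time, so (R1) and (R3) hold. The number of rounds after the setup is $O((P+D)\log s)$, which is (8). ∎

**Remark.** Step 4 contains an exact zero test. If an approximation is enough, Lemma 3 also implements the Schulz iteration [19], which has no such test. For $n\le m$ and $A\ne0$, put $X_0=A/\|A\|_F^2$ and $X_{r+1}=2X_r-X_r(A'X_r)$. For each nonzero singular value $\sigma$ of $A$, with $\xi$ the corresponding singular value of $X_r$, an iteration squares $1-\sigma\xi$. Hence

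$$\|X_r'-A^+\|\le\|A^+\|\exp(-2^r/\chi^2),\qquad\chi=\|A\|_F\|A^+\|.$$

Each iteration takes $O(P+D)$ rounds.

### 3.3 Example

For $s=3$ one may take $F=\{0,1,3\}$ and $P=7$. In the signal $y_{kl}\bar y_{kl}$ of (5), the wanted products $U_{k\alpha}V_{\alpha l}$ have frequencies $0,2,6$. The cross products have frequencies $1,3,4$. Multiplication by $\kappa$ moves the first group to frequency zero and corrects its phases, and averaging removes the rest. The set $\{0,1,2\}$ would fail because $0+2=2\cdot1$.

Now let $m=n$, with one entry per agent. Let $\mathbb G$ be a bidirectional path, and let each $\mathbb G_i$ be a bidirectional path that visits the agents in its own order. Elimination with one broadcast per pivot takes order $n^2$ rounds, while Theorem 1 gives $n^{1+o(1)}$.

The flow of [1] has no convergence rate that is uniform in $A$ on this network. Its system matrix has a non-defective zero eigenvalue [1, Lemma 1] and a kernel of dimension $n+\dim\ker A$. By continuity of eigenvalues, a nonzero eigenvalue tends to zero as a nonsingular $A$ approaches a singular matrix.

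## 4 Time-Varying Networks

The graphs may now change in every round. A sequence of directed graphs has *flooding time* at most $T$ if a value sent by any node, starting in any round and repeated by all who have received it, reaches every node within $T$ rounds. For example, if an $N$-node sequence has a strongly connected union over every $\tau$ consecutive rounds, one may take $T=(N-1)\tau$.

The graphs on the lines then have flooding time at most $T+2$, which we rename $T$. Delays are no longer constant, so we use ordinary broadcasting and elimination.

### 4.1 The Update

In $T$ rounds, one designated cell in each line can *flood* a constant number of scalars to its line. Let $s=n\le m$.

To compute $UV$, do the following for $\alpha=1,\dots,s$. Each cell $(k,\alpha)$ floods $U_{k\alpha}$ along its row, and each cell $(\alpha,l)$ floods $V_{\alpha l}$ along its column. Cell $(k,l)$ accumulates their product.

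To compute $U'V$, do the following for $\alpha=1,\dots,m$. Each cell $(\alpha,l)$ floods $U_{\alpha l}$ and $V_{\alpha l}$ along its column. Each cell $(k,k)$ then floods $U_{\alpha k}$ along its row. Cell $(k,l)$, $k\le s$, accumulates $U_{\alpha k}V_{\alpha l}$.

Given $G$ and $v$ as before, form $M=G^3$ and $w=Gv$, and flood $w_k$ along row $k$. For $\alpha=1,\dots,s$, each cell $(\alpha,l)$ floods $M_{\alpha l}$ and $w_\alpha$ along its column. Each cell $(k,\alpha)$, $k\le s$, then floods $M_{k\alpha}$ and $M_{\alpha\alpha}$ along its row. If $M_{\alpha\alpha}=0$, the step is skipped. Otherwise the cells with $k\le s$ and $k\ne\alpha$ set

$$M_{kl}\leftarrow M_{kl}-\frac{M_{k\alpha}}{M_{\alpha\alpha}}M_{\alpha l},\qquad w_k\leftarrow w_k-\frac{M_{k\alpha}}{M_{\alpha\alpha}}w_\alpha,\tag{9}$$

using the flooded values. At the end, cell $(k,k)$ sets $u_k=w_k/M_{kk}$, or $u_k=0$ if $M_{kk}=0$, and floods $u_k$ along its row. The result is $Gu$.

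### 4.2 Main result

**Lemma 5.** *The result $Gu$ equals $G^+v$.*

**Theorem 2.** *Let $\mathbb G$ and all $\mathbb G_i$ be time-varying directed graphs with flooding time at most a known $T$. For either partition there is an algorithm obeying (R1)–(R4) under which, for every $A$ and $b$, each agent obtains its part of $A^+b$ exactly in $O((m+n)T)$ rounds.*

**Proof of Theorem 2:** The proof of Theorem 1 reduces the problem to a constant number of products and one evaluation of $G^+v$. A product now takes at most $2\max\{m,n\}T$ rounds. By Lemma 5, evaluating $G^+v$ takes a constant number of products and $O(s)$ floods. Each cell holds a constant number of scalars throughout. ∎

## 5 Lower Bounds

In this section we use the row partition with one entry per agent, so $c=m$ and $c_i=n$. Only (R1) and (R2) are imposed. Agents may have unlimited memory and may know the graphs.

Luo and Tsitsiklis [18] proved a quadratic communication bound for an entry of $(X+Y)^{-1}$ for a restricted class of protocols. We need the following variant, and the Appendix proves it for the protocols used here.

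**Lemma 6.** *Two parties hold real $h\times h$ matrices $X$ and $Y$, compute as in (R2), and exchange at most $k$ reals. If the first party obtains $[(X+Y)^{-1}]_{11}$ whenever $X+Y$ is nonsingular, then $2k+2\ge h^2$.*

**Theorem 3.** *Let $h=\lfloor s/2\rfloor$. Call $t$ sufficient for a network if some algorithm obeying (R1)–(R2) gives the agents their parts of an exact solution of every solvable $Ax=b$ within $t$ rounds.*

1. *On some fixed bidirectional network with diameters at most 3, every sufficient $t$ satisfies $t\ge(h^2-2)/(8Ch)$.*
2. *For $1\le D<\max\{m,n\}$, on some fixed bidirectional network with diameters at most $D$, every sufficient $t$ satisfies $t\ge D$.*
3. *For $T\ge3$, on some time-varying bidirectional network with flooding time at most $T$, every sufficient $t$ satisfies $t\ge(T-2)(h^2-2)/(8Ch)$.*

Thus, with one entry per agent and $3\le D<\max\{m,n\}$, the bound (8) is within a factor $2^{O(\sqrt{\log s})}$ of the worst-case optimum. Theorem 2 is worst-case optimal up to a constant when $m=\Theta(n)$, $s\ge4$ and $T\ge3$.

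**Proof of Theorem 3:** For part 1, let each graph consist of a clique on its first $h$ nodes, a clique on the remaining nodes, and one link between them. Let $b_{11}=1$ and all other $b_{ij}=0$. Let $A$ be zero outside its leading $2h\times2h$ block, which is

$$\begin{bmatrix}X&-I\\Y&I\end{bmatrix}.$$

If $X+Y$ is nonsingular, the equation is solvable, and every solution has first entry $[(X+Y)^{-1}]_{11}$.

Let the first party simulate the agents $i_j$ with $i,j\le h$, and the second party all the others. Exactly $2h$ bidirectional links join the two sets, one in each of the first $h$ rows and columns. At most $4Cht$ reals cross them in $t$ rounds. Lemma 6 gives $8Cht+2\ge h^2$.

For part 2, suppose first that $m\ge n$. Take all $\mathbb G_i$ complete, and take $\mathbb G$ of diameter $D$ with clusters $i,i'$ at distance $D$. Let $A=e_ie_1'$ and $b_{i1}=\beta$, with the other shares of $b$ zero. Agent $i'_1$ must output $\beta$, which cannot influence it in fewer than $D$ rounds.

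If $n>m$, take $\mathbb G$ complete and all $\mathbb G_i$ equal, of diameter $D$, with nodes $j,j'$ at distance $D$. Use $A=e_1e_j'$ and $b_{1j'}=\beta$. The same argument applies to agent $1_j$.

For part 3, use the network of part 1, but activate the links between cliques only in rounds $T-2,\,2(T-2),\dots$. A flood needs one round in its own clique, at most $T-2$ rounds to cross, and one round in the other clique. The flooding time is therefore at most $T$. At most $4Cht/(T-2)$ reals pass between the parties, and Lemma 6 gives the claim. ∎

## 6 Conclusion

With synchronous rounds, exact arithmetic, and known indices and dimensions, every fixed double-layered network with strongly connected graphs can compute $A^+b$ in $(m+n)^{1+o(1)}$ rounds with constant memory per entry. For square systems, the size of the equation and the delay of the network essentially add when the graphs are fixed. They multiply in the worst case when the graphs vary. It remains open whether the factor $2^{O(\sqrt{\log s})}$ can be removed, and whether similar bounds hold with finite precision or without a common clock.

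## 7 Appendix

**Proof of Lemma 1:** Cell 1 starts a flood. The round in which $u$ first receives it determines $\delta_u$, and the least sender in that round is $\pi(u)$. On a bidirectional graph $\gamma_u=\delta_u-2$, and $\nu_u$ is the sum of $\nu_w$ over the senders $w$ in that round. This takes $O(D)$ rounds.

On a directed graph, put $\omega=e^{2\pi\mathrm i/N}$ and $\varepsilon=1/(8N^{D+1})$. The cells run

$$\xi_u(0)=0,\qquad\xi_u(t+1)=\omega^{ut}+\varepsilon\sum_{w\in\mathcal N_u}\xi_w(t).$$

Let $n_w(r)$ be the number of walks of length $r$ from $w$ to cell 1. Then $\sum_wn_w(r)\le N^r$ and

$$\xi_1(t+1)=\sum_{r=0}^t\varepsilon^r\sum_wn_w(r)\,\omega^{w(t-r)}.$$

This signal is copied to all cells as in (2), with a delay that each cell knows. Cell $u$ accumulates

$$\eta_u=\frac1N\sum_{t=D}^{D+N-1}\omega^{-ut}\xi_1(t+1).$$

The terms with $r\le D$ are present throughout this window, so averaging removes those with $w\ne u$. Those with $w=u$ vanish for $r<\gamma_u$. The term with $r=\gamma_u$ has modulus $\varepsilon^{\gamma_u}\nu_u$. The remaining terms contribute at most

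$$\sum_{r>\gamma_u}(\varepsilon N)^r\le2(\varepsilon N)^{\gamma_u+1}\le\tfrac14\varepsilon^{\gamma_u}.$$

Since $1\le\nu_u\le N^D$, it follows that

$$\tfrac34\varepsilon^{\gamma_u}\le|\eta_u|\le2N^D\varepsilon^{\gamma_u}\le\tfrac14\varepsilon^{\gamma_u-1}.$$

Hence $\gamma_u$ is the least $r\ge0$ with $|\eta_u|^2>\varepsilon^{2r}/4$.

Finally, run (1)–(2) without the division by $\nu_u$, using the inputs $a_u(t)=\omega^{u(t+\gamma_u)}$. The derivation of (3) gives $y_u(t)=\sum_w\nu_w\omega^{w(t-\delta_u)}$ for $t\ge2D+2$. The average of $\omega^{-u(t-\delta_u)}y_u(t)$ over $N$ consecutive such rounds is $\nu_u$. Every stage uses constant memory and $O(N+D)$ rounds. ∎

**Proof of Lemma 2:** Put

$$d=2+\lceil\sqrt{\log s}\,\rceil,\quad Q=\lceil(ds)^{1/(d-2)}\rceil,\quad R=dQ^2,\quad P=2(2Q)^d.$$

The $Q^d$ vectors in $\{0,\dots,Q-1\}^d$ have squared norms in $\{0,\dots,R-1\}$. Some squared norm therefore occurs at least $Q^d/R\ge s$ times. Let $r$ be the least one that occurs at least $s$ times. Let $F$ consist of the integers whose base-$2Q$ digit vectors are the vectors of squared norm $r$.

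Adding two elements of $F$ produces no carries, so $f+g=2h$ implies the same relation for their digit vectors. A sphere does not contain the midpoint of two distinct points on it. Thus $f=g=h$. Moreover,

$$P\le2\cdot4^d(ds)^{1+2/(d-2)}=s\,2^{O(\sqrt{\log s})}.$$

A cell finds $r$ and $f_k$ by enumeration with a constant number of counters. With $\zeta=e^{2\pi\mathrm i/R}$, orthogonality of the powers of $\zeta$ gives

$$\kappa(t)=\frac1R\sum_{j=0}^{R-1}\zeta^{-jr}\prod_{l=0}^{d-1}\ \sum_{a=0}^{Q-1}\zeta^{ja^2}\theta^{-a(2Q)^lt}.$$

Three nested loops evaluate this with constant memory in $O(RdQ\log(PR))=2^{O(\sqrt{\log s})}$ operations. ∎

**Proof of Lemma 3:** We first show that for all integers $\lambda,\mu$ and all $\alpha,\beta\in\{1,\dots,s\}$,

$$\frac1P\sum_t\theta^{f_\alpha(t-\lambda)}\,\theta^{f_\beta(t-\mu)}\,\kappa(2t-\lambda-\mu)=\begin{cases}1,&\alpha=\beta,\\0,&\alpha\ne\beta,\end{cases}\tag{10}$$

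where $t$ runs over any $P$ consecutive integers. The term of $\kappa$ indexed by $f$ produces the exponent

$$(f_\alpha+f_\beta-2f)t+(f-f_\alpha)\lambda+(f-f_\beta)\mu.$$

Since $|f_\alpha+f_\beta-2f|<P$, this term averages to zero unless $f_\alpha+f_\beta=2f$. In that case Lemma 2 gives $f_\alpha=f_\beta=f$, and the whole exponent is zero. This proves (10).

By (3) and (4), for $t\ge2D+2$,

$$y_{kl}(t)=\sum_{\alpha=1}^sU_{k\alpha}\,\theta^{f_\alpha(t-\delta_{kl})}.\tag{11}$$

In (5) we likewise have $\bar y_{kl}(t)=\sum_\beta V_{\beta l}\theta^{f_\beta(t-\bar\delta_{kl})}$. Identity (10), with $\lambda=\delta_{kl}$ and $\mu=\bar\delta_{kl}$, gives $\mathrm{out}_{kl}=\sum_\alpha U_{k\alpha}V_{\alpha l}$.

In (6), equation (3) expresses $\bar y_{kl}(t)$ as the sum over $r=1,\dots,m$ of $\bar a_{rl}(\tau)$, where $\tau=t-\bar\gamma_{rl}-\bar\delta_{kl}$. In the averaging window $\tau\ge2D+2$, so (11) applies at time $\tau$. The contribution of row $r$ to the output is therefore

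$$V_{rl}\sum_{\alpha=1}^sU_{r\alpha}\ \frac1P\sum_\tau\theta^{f_\alpha(\tau-\delta_{rl})}\,\theta^{f_k(\tau+\bar\gamma_{rl})}\,\kappa(2\tau-\delta_{rl}+\bar\gamma_{rl}).$$

By (10), with $\lambda=\delta_{rl}$ and $\mu=-\bar\gamma_{rl}$, this equals $U_{rk}V_{rl}$. Summing over $r$ gives $(U'V)_{kl}$. ∎

**Proof of Lemma 4:** First, we show that

$$G^+v=K_0H^+K_0'v.\tag{12}$$

The restriction of $G$ to its image is invertible. By the Cayley–Hamilton theorem, the square of its inverse is a polynomial in it of degree less than $s$. Hence $G^+v=(G^+)^2Gv=K_0\alpha$ for some $\alpha\in\mathbb R^s$.

The columns of $K_0$ lie in the image of $G$, on which $G$ is positive definite. It follows that $\ker H=\ker K_0$ and $H\alpha=K_0'GG^+v=K_0'v$. Thus $H^+K_0'v-\alpha\in\ker K_0$, which proves (12).

Second, we show that $p_k=\operatorname{tr}W^k$ for $1\le k\le s$. The entry $H_{kl}=v'G^{k+l+1}v$ depends only on $k+l$. So the skew-symmetric matrix $ZH-HZ'$ vanishes outside its first row and column. Similarly, $Z'H-HZ$ vanishes outside its last row and column. Explicitly,

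$$ZH-HZ'=\phi e_1'-e_1\phi',\qquad Z'H-HZ=\psi e_s'-e_s\psi'.$$

Consequently

$$ZW-WZ=(ZH-HZ')H+H(Z'H-HZ)=\sum_{r=1}^4u_rw_r'.\tag{13}$$

Direct multiplication gives $\Lambda Z-Z\Lambda=I-s\,e_se_s'$. Hence every $s\times s$ matrix $X$ satisfies

$$\operatorname{tr}X=sX_{ss}+\operatorname{tr}\big(\Lambda(ZX-XZ)\big).$$

Take $X=W^k$ and use $ZW^k-W^kZ=\sum_{a=0}^{k-1}W^a(ZW-WZ)W^{k-1-a}$. By (13) and the symmetry of $W$,

$$\operatorname{tr}W^k=s(W^k)_{ss}+\sum_{a=0}^{k-1}\sum_{r=1}^4w_r'W^{k-1-a}\Lambda W^au_r=s(W^k)_{ss}+\sum_{a=0}^{k-1}Y_{k-a,\,a+1}.$$

The $k$th entry of $K(W,We_s)'e_s$ is $(W^k)_{ss}$. The $k$th entry of $Z^aYZ^ae_1$ is $Y_{k-a,a+1}$ for $a<k$ and zero otherwise. So the right side is $p_k$.

Third, the matrix $\Theta=K(Z,Zp)$ is strictly lower triangular, with $\Theta_{kl}=p_{k-l}$ for $k>l$. Step 3 therefore computes $q=-(I+J\Theta)^{-1}Jp$. Equivalently,

$$kq_k+\sum_{l=0}^{k-1}p_{k-l}\,q_l=0,\qquad k=1,\dots,s.$$

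These are Newton's identities, so $\det(I-\lambda W)=\sum_{k=0}^sq_k\lambda^k$.

Finally, $W$ is symmetric, so $\rho=\operatorname{rank}W$ and $\sum_{a=0}^\rho q_{\rho-a}W^a$ vanishes on the image of $W$. For every $y$ in that image we get $K(W,y)g=W^+y$, including when $\rho=0$. The vector $y=HK_0'v$ lies in the image of $W=H^2$, and $W^+H=H^+$. Step 4 thus returns $K_0H^+K_0'v$, which is $G^+v$ by (12). ∎

**Proof of Lemma 5:** The initial system $G^3u=Gv$ is solvable, because $G^3$ and $G$ have the same image. The row operations (9) preserve its solution set.

We claim that before step $\alpha$, rows $\alpha,\dots,s$ of $M$ vanish in columns $1,\dots,\alpha-1$, and the principal block on $\alpha,\dots,s$ is symmetric positive semi-definite. This holds for $\alpha=1$. If $M_{\alpha\alpha}\ne0$, then (9) clears column $\alpha$ outside the diagonal, and the next block is a Schur complement, hence positive semi-definite. If $M_{\alpha\alpha}=0$, semi-definiteness forces the first row and column of the block to vanish. In both cases the claim passes to $\alpha+1$.

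By the claim, step $\alpha$ does not change earlier columns. Each column whose step was performed therefore ends as a nonzero multiple of the corresponding unit vector. Each row whose step was skipped is zero and stays zero, so its right side is zero by solvability. Hence $u$ solves the final system, and so $G^3u=Gv$. Multiplying by $(G^+)^2$ gives $Gu=G^+v$. ∎

**Proof of Lemma 6:** We use Rosenlicht's theorem [20]: if $\mathcal X$ and $\mathcal Y$ are irreducible complex algebraic varieties, every regular function on $\mathcal X\times\mathcal Y$ without zeros is a product of a regular function on $\mathcal X$ and one on $\mathcal Y$.

The comparisons split the admissible inputs into finitely many semi-algebraic sets, and one of these has nonempty interior. On that set the protocol is a fixed sequence of arithmetic operations, none of which divides by the zero function. Represent each computed value by a numerator and a denominator, using the usual rules for fractions without cancellation.

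The messages and the output then give polynomials $M_1,\dots,M_L$ in $(X,Y)$, with $L\le2k+2$. Each has the form

$$M_l=\Phi_l(X,M_1,\dots,M_{l-1})\quad\text{or}\quad M_l=\Phi_l(Y,M_1,\dots,M_{l-1})$$

for a polynomial $\Phi_l$. Moreover $M_L\not\equiv0$ and $M_{L-1}/M_L=[(X+Y)^{-1}]_{11}$. The polynomial $\det(X+Y)$ is irreducible and does not divide its $(1,1)$ cofactor. It therefore divides $M_L$.

Choose a complex point at which $M_L\ne0$, and let $\mu_l$ be the value of $M_l$ there. Let $\mathcal X$ be an irreducible component of the nonempty set defined by the first party's equations $\Phi_l(X,\mu_1,\dots,\mu_{l-1})=\mu_l$. Define $\mathcal Y$ likewise for the second party. There are $L$ equations in all, so

$$\dim\mathcal X+\dim\mathcal Y\ge2h^2-L.\tag{14}$$

By induction on $l$, we have $M_l=\mu_l$ throughout $\mathcal X\times\mathcal Y$. Hence $\det(X+Y)$ has no zero there. By Rosenlicht's theorem it factors there as $\alpha(X)\beta(Y)$.

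Take smooth points $X\in\mathcal X$ and $Y\in\mathcal Y$, with tangent vectors $\xi$ and $\eta$, and put $\Gamma=(X+Y)^{-1}$. The factorization shows that the mixed derivative of a local logarithm of $\det(X+Y)$ vanishes, that is,

$$\operatorname{tr}(\Gamma\xi\Gamma\eta)=0.$$

This bilinear form is nondegenerate on $\mathbb C^{h\times h}$, so the dimensions of the two tangent spaces add up to at most $h^2$. Together with (14), this gives $L\ge h^2$. ∎
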